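# Sparse Frozen Operators in k-Step Iterative Methods: The Threshold d²/k and the Size of the Convergence Region

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how sparse the flexible and frozen operator of a $k$-step Newton-like method in $\mathbb R^d$ can be, and what sparsity costs. For almost every Jacobian at the solution, a continuous operator needs at least $d^2/k$ nonzero entries for one cycle to have order two, and $d^2/k+2d$ entries suffice. For Jacobians of bounded condition number, and $d$ large in terms of $k$ and that bound, we construct operators with at most $(1+15/k)d^2/k$ nonzero entries. They give quadratic semi-local convergence under a Kantorovich condition $h\le e^{-O(k)}$ that does not involve $d$. The exponential loss is unavoidable. Among quadratically convergent methods whose operator is a function of the Jacobian and has at most $\lambda d^2/k$ nonzero entries, with $\lambda>1$ fixed, the best Kantorovich constant is $e^{-\Theta(k)}$ for large $k$ and sufficiently large $d$.

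**Keywords:** $k$-step method; frozen operator; semi-local convergence; sparse matrix; lower bound

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $D\subset X$ is open, and $\bar U(w,\rho)$ is the closed ball with center $w$ and radius $\rho$. We seek a solution $x^*$ of
$$F(x)=0, \tag{1}$$
where $F:D\to Y$ is Fréchet differentiable. Suppose that $\|F'(x_0)^{-1}\|\le\bar\beta$, that $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, and that $F'$ has Lipschitz constant $K$ on $\bar U(x_0,2\eta)\subset D$. By Kantorovich's theorem [2], Newton's method converges to a solution in this ball when
$$h:=\bar\beta K\eta\le 1/2 .$$

Argyros and George [1] studied the method
$$x_n^{(0)}=x_n,\qquad x_n^{(j+1)}=x_n^{(j)}-A(x_n)^{-1}F(x_n^{(j)})\quad(0\le j<k),\qquad x_{n+1}=x_n^{(k)}. \tag{2}$$
The linear operator $A(x_n)$ may be chosen freely, and it stays frozen for a cycle of $k$ steps. The choice $A=F'$ gives the method of [3,4].

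The analysis in [1] assumes $\|A(x_0)^{-1}\|\le\beta$ and $\|A(x_0)-F'(x_0)\|\le\mu$. It requires a ratio $h_0\ge\beta\mu$ to be less than one. Hence the *defect*
$$E(x)=I-A(x)^{-1}F'(x)$$
must satisfy $\|E(x_0)\|<1$, however large $k$ is. Later analyses, such as [5,6], also measure the quality of the approximation in norm.

We ask how far the flexibility in (2) really extends. For $X=Y=\mathbb R^d$, we measure an operator by its number $s$ of nonzero entries and obtain the following results.

1. For almost every $F'(x^*)$, a continuous operator can give order two only if $s\ge d^2/k$, and it can do so with $s\le d^2/k+2d$ (Theorem 2).
2. For all Jacobians of condition number at most $\kappa$, and $d\ge d_0(k,\kappa)$, one can take $s\le(1+15/k)d^2/k$ and obtain quadratic convergence whenever $h\le(C\kappa)^{-6k}$. Here $C$ is an absolute constant, and $K$ refers to a specified larger ball (Theorem 3).
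3. Suppose that $A(x)$ is any function of $F'(x)$ with $s\le\lambda d^2/k$, where $k\ge k_0(\lambda)$ and $d\ge d_0(k,\lambda)$. If the method has order two, it fails on a smooth problem with orthogonal $F'(x_0)$ and $h\le e^{-ck}$, where $c=c(\lambda)>0$. If it only halves the error in each cycle on affine problems, it fails on such a problem with $h\le e^{-ck/\log k}$ (Theorem 4).

Thus the norm condition of [1] can be dropped, and freezing then saves a factor $k$ in the number of entries, but no more. In large dimension, this saving makes the admissible range of $h$ exponentially small.

The closest earlier work concerns linear problems. The upper bound in the first result is an application of Kalman's deadbeat control [7]. Friedland [8] showed that a complex diagonal factor can assign any spectrum to a matrix with nonzero principal minors, which covers the generic complex case $k=d$. Preconditioners that produce a minimal polynomial of low degree are known for saddle point systems [9]. The conditioning of random block Krylov matrices is studied, in a different model, in [10,11]. Exponential lower bounds on the energy needed to control a given network through few nodes appear in [12]. The second and third results are the main contribution of this article, and we know of no earlier version of either.

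Section 2 lists the conditions and the cited tools. Section 3 gives the semi-local analysis, Section 4 constructs the sparse operators, and Section 5 bounds the convergence region. Section 6 concludes.

## 2. Convergence Conditions

For a bounded linear operator $E$ on $X$, put
$$\Gamma_k(E)=\max_{0\le j<k}\|E^j\|.$$
We say that Condition (B) holds, with a constant $\Gamma\ge1$, if:

**(b1)** $F'(x_0)$ is invertible, $\|F'(x_0)^{-1}\|\le\bar\beta$ and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

**(b2)** $D_0:=\bar U(x_0,6\Gamma\eta)\subset D$, and $\|F'(x)-F'(y)\|\le K\|x-y\|$ for $x,y\in D_0$.

**(b3)** For each $x\in\bar U(x_0,4\eta)$, the operator $A(x)$ is invertible, $E(x)^k=0$ and $\Gamma_k(E(x))\le\Gamma$.

**(b4)** $h=\bar\beta K\eta\le 1/(64k\Gamma^3)$.

Our $\eta$ bounds the Newton step, so $h$ does not depend on the choice of $A$.

In $\mathbb R^d$ we use the Euclidean norm and the induced operator norm. A matrix is *$s$-sparse* if it has at most $s$ nonzero entries. Let $\mathcal J_\kappa$ be the set of invertible real $d\times d$ matrices with $\|J\|\|J^{-1}\|\le\kappa$.

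A *rule* is any map $\mathcal A$ that assigns an invertible matrix to each Jacobian in a given set. It defines Method (2) through $A(x)=\mathcal A(F'(x))$. A rule need not be continuous or efficiently computable, and its sparsity pattern may depend on the Jacobian.

We use three published facts.

**(T1)** [13] If $G$ is a $p\times m$ matrix of independent standard normal entries and $p\ge m$, then for $u\ge0$,
$$\mathbb P\{\sigma_{\min}(G)<\sqrt p-\sqrt m-u\}\le e^{-u^2/2}.$$

**(T2)** [14,15] Let $\Xi=(\xi_{ij}/\sqrt d)$ be $d\times d$, with independent, centered, uniformly subgaussian $\xi_{ij}$. Then each moment of $\|\Xi\|$ is bounded uniformly in $d$. If the $\xi_{ij}$ have a common law of variance one that does not depend on $d$, then $\|\Xi\|\to2$ in probability.

**(T3)** If $\mathcal Z\subset\mathbb R^d$ is a subspace and $p$ is an integer with $\dim\mathcal Z<p\le d$, then there is a set $S$ of at most $p$ coordinates such that
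$$\|v|_S\|\ge\frac{1-\sqrt{\dim\mathcal Z/p}}{1+\sqrt{d/p}}\,\|v\|\qquad(v\in\mathcal Z).$$
This is the dual set spectral sparsification lemma of [16], with the standard basis as the second set. It extends the method of Batson, Spielman and Srivastava.

## 3. Semi-Local Convergence

**Theorem 1.** *Under Condition (B), Method (2) is well defined, all its inner iterates lie in $D_0$, and $\{x_n\}$ converges to a solution $x^*\in\bar U(x_0,2\eta)$ of (1). Moreover,*
$$\|x_{n+1}-x^*\|\le16k\Gamma^3\bar\beta K\|x_n-x^*\|^2\le\tfrac12\|x_n-x^*\|. \tag{3}$$

**Proof.** Kantorovich's theorem provides $x^*$. Suppose that $\|x_n-x^*\|\le2\eta$. Then $\|x_n-x_0\|\le4\eta$, and the Banach lemma gives $\|F'(x_n)^{-1}\|\le2\bar\beta$.

Write $E=E(x_n)$, $e_j=x_n^{(j)}-x^*$ and $w_j=F(x_n^{(j)})-F'(x_n)e_j$. If $\|e_j\|\le2\Gamma\|e_0\|$, then $x_n^{(j)}\in D_0$ and
$$\|w_j\|=\Big\|\int_0^1[F'(x^*+\tau e_j)-F'(x_n)]e_j\,d\tau\Big\|\le K\big(\|e_0\|+\tfrac12\|e_j\|\big)\|e_j\|\le4K\Gamma^2\|e_0\|^2.$$
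We have $e_{j+1}=Ee_j-A(x_n)^{-1}w_j$ and $A(x_n)^{-1}=(I-E)F'(x_n)^{-1}$. Therefore
$$e_j=E^je_0-\sum_{i<j}(E^{j-1-i}-E^{j-i})F'(x_n)^{-1}w_i.$$
If $j\le k$ and $\|e_i\|\le2\Gamma\|e_0\|$ for all $i<j$, this identity and (b4) give
$$\|e_j-E^je_0\|\le16k\Gamma^3\bar\beta K\|e_0\|^2\le\tfrac12\|e_0\|.$$
In particular $\|e_j\|\le2\Gamma\|e_0\|$, so the induction on $j$ continues. At $j=k$ we obtain (3), since $E^k=0$. Induction on $n$ finishes the proof. ∎

## 4. Sparse Operators

We first count the entries that are needed, without regard to the size of the convergence region.

**Theorem 2.** *Let $1\le k\le d$. For Lebesgue almost every real $d\times d$ matrix $J$, the following hold whenever $F(x^*)=0$, $F'(x^*)=J$ and $F'$ is Lipschitz near $x^*$.*

*(i) Suppose that $A$ is continuous at $x^*$, that $A(x^*)$ is invertible, and that $\|x_1-x^*\|=o(\|x_0-x^*\|)$ as $x_0\to x^*$. Then $A(x^*)$ has at least $d^2/k$ nonzero entries.*

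*(ii) Some continuous rule, defined near $J$ and with $(d^2/k+2d)$-sparse values, gives $\|x_1-x^*\|=O(\|x_0-x^*\|^2)$.*

**Proof.** (i) Put $E=E(x^*)$. Linearizing the $k$ steps gives
$$x_1-x^*=E^k(x_0-x^*)+o(\|x_0-x^*\|),$$
so $E^k=0$. Such matrices form finitely many similarity classes. With $d_i=\dim\ker E^i-\dim\ker E^{i-1}$, the class of $E$ is a manifold of dimension
$$d^2-\sum_{i=1}^kd_i^2\le d^2-d^2/k.$$
There are finitely many sparsity patterns, and $J=A(x^*)(I-E)$. If $A(x^*)$ has fewer than $d^2/k$ nonzero entries, then $J$ lies in a fixed finite union of smooth images of manifolds of dimension less than $d^2$. This union is a null set.

(ii) We use the deadbeat construction [7]. Let $P$ consist of the first $m=\lceil d/k\rceil$ columns of $I$. The matrix $[P,J^{-1}P,\dots,J^{-(k-1)}P]$ has rank $d$ when $J^{-1}$ shifts the coordinates cyclically by $m$. Hence it has rank $d$ for almost every $J$. We may also assume that $M=J^{-1}-I$ is invertible.

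Let $V_0=0$ and $V_j=\operatorname{ran}[M^{-1}P,\dots,M^{-j}P]$. Then $V_k=\mathbb R^d$ and $MV_j\subset V_{j-1}+\operatorname{ran}P$. Defining a linear map $Q$ successively on complements of $V_{j-1}$ in $V_j$, we can arrange that $N=M+PQ$ maps $V_j$ into $V_{j-1}$. Thus $N^k=0$.

The matrix $A=(I+N)J=I+PQJ$ is invertible and $(md+d)$-sparse. Its defect
$$I-A^{-1}J=J^{-1}N(I+N)^{-1}J \tag{4}$$
has vanishing $k$th power. These requirements on $(J,A)$ are semialgebraic. So $A$ can be selected as a semialgebraic function of $J$, and such a function is continuous outside a closed null set [17]. Theorem 1 now applies, with uniform constants, to all $x_0$ near the isolated zero $x^*$. ∎

This argument excludes some Jacobians and gives no bound on $\Gamma$. To remove both limitations in large dimension, we replace the identity in $A=I+PQJ$ by a random sparse matrix.

Fix $k\ge5$ and $\kappa\ge1$, and set
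$$r=k-1,\qquad\varepsilon=k^{-3},\qquad m=\lfloor(1-\varepsilon)d/r\rfloor,\qquad t=\varepsilon(60\kappa)^{-r}.$$
Let $P$ consist of the first $m$ columns of $I$, and write
$$\mathcal K(G,B)=[B,GB,\dots,G^{r-1}B].$$
In the next two lemmas, $\|J^{-1}\|\le1$ and $\|J\|\le\kappa$. All limits as $d\to\infty$ are uniform in such $J$.

**Lemma 1.** *If $\Xi$ has independent $N(0,1/d)$ entries, then with probability tending to one,*
$$\|\Xi\|\le3\qquad\text{and}\qquad\sigma_{\min}\big(\mathcal K(\Xi J^{-1},P)\big)\ge t.$$

**Proof.** Put $G=\Xi J^{-1}$, $W_0=0$, $W_j=\operatorname{ran}[P,\dots,G^{j-1}P]$ and $L_j=J^{-1}W_j$. Reveal $\Xi$ successively on $L_1,L_2,\dots$. Its restriction to $L_{j-1}$ determines $W_j=\operatorname{ran}P+\Xi L_{j-1}$, and hence $L_j$.

Let $1\le j<r$, and suppose inductively that $\dim W_i=im$ for $i\le j$. Given the restriction of $\Xi$ to $L_{j-1}$, its compression from $L_j\ominus L_{j-1}$ to $W_j^\perp$ is a $(d-jm)\times m$ matrix of independent $N(0,1/d)$ entries. Thus $\dim W_{j+1}=(j+1)m$ almost surely. By (T1), with probability tending to one, the least singular value of this compression is at least
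$$\frac{\sqrt{d-jm}-\sqrt m}{2\sqrt d}\ge g_j:=\frac14\Big(1-\frac{(j+1)m}{d}\Big).$$
Assume that this holds for each $j$ and, by (T2), that $\|\Xi\|\le3$. For $y\in W_j\ominus W_{j-1}$ we have $\operatorname{dist}(J^{-1}y,L_{j-1})\ge\|y\|/\kappa$. Since $\Xi L_{j-1}\subset W_j$,
$$\operatorname{dist}(Gy,W_j)\ge g_j\|y\|/\kappa. \tag{5}$$

Let $c_j$ be the reciprocal of the least singular value of $[P,\dots,G^{j-1}P]$, so that $c_1=1$. Every $w\in W_{j+1}$ can be written as $w=Gy+w'$ with $y\in W_j\ominus W_{j-1}$ and $w'\in W_j$. By (5), $\|y\|\le\kappa\|w\|/g_j$. Also $\|w'\|\le\|w\|+3\|y\|$. Expanding $y$ and $w'$ in the columns of $[P,\dots,G^{j-1}P]$ gives $c_{j+1}\le5\kappa c_j/g_j$.

Finally, $g_j\ge(r-1-j)/(4r)$ for $j\le r-2$, and $g_{r-1}\ge\varepsilon/4$. Therefore
$$\prod_{j=1}^{r-1}g_j\ge\varepsilon\,4^{-r}\frac{(r-2)!}{r^{r-2}}\ge\varepsilon(4e)^{-r},$$
and $c_r\le(20e\kappa)^r/\varepsilon\le1/t$. ∎

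**Lemma 2.** *For $d\ge d_0(k,\kappa)$ there is a $2\varepsilon d^2$-sparse matrix $\Xi$ with $\|\Xi\|\le3$ such that at most $\varepsilon d/k^2$ singular values of $\mathcal K=\mathcal K(\Xi J^{-1},P)$ are smaller than $t/2$.*

**Proof.** Let the entries of $\Xi$ be independent. Each takes the values $\pm(\varepsilon d)^{-1/2}$ with probability $\varepsilon/2$ apiece, and is zero otherwise. By the law of large numbers and (T2), the sparsity and norm requirements hold with probability tending to one.

Put $\delta=\varepsilon/(4k^2)$. Choose an integer $p$, independent of $d$, so that
$$f(x)=\Big(\frac{9^k-x}{9^k-t^2/4}\Big)^{2p}$$
is at most $\delta$ on $[t^2,9^k]$. Note that $f\ge0$ everywhere and $f\ge1$ on $[0,t^2/4]$. Let $\Phi=d^{-1}\operatorname{tr}f(\mathcal K^T\mathcal K)$.

For Gaussian entries, $\Phi\le\delta$ on the event of Lemma 1, and $\Phi$ has bounded second moment by (T2). Hence $\mathbb E\Phi\le\delta+o(1)$ in that case.

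We pass to the sparse law by Lindeberg's method, replacing one entry at a time. Up to an additive constant, $\Phi$ is a fixed linear combination of normalized traces of words in $\Xi$, $J^{-1}$, their transposes, and $PP^T$. As a function of one entry $\xi$, it is a polynomial $\sum_lb_l\xi^l$ of bounded degree.

For $l\ge1$, every product contributing to $b_l$ has a factor of rank one. Thus
$$|b_l|\le C_1(1+\|\Xi^\circ\|)^{C_1}/d,$$
where $\Xi^\circ$ is $\Xi$ with that entry set to zero, and $C_1$ depends only on $k$ and $\kappa$. The two laws of $\xi$ have the same first three moments, and their higher moments are $O(d^{-2})$. By (T2), each replacement changes $\mathbb E\Phi$ by $O(d^{-3})$.

After $d^2$ replacements we have $\mathbb E\Phi\le2\delta$ for large $d$. By Markov's inequality, with probability at least $1/2$, at most $4\delta d$ singular values are smaller than $t/2$. ∎

We now remove the exceptional directions and make the defect exactly nilpotent.

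**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For $k\ge1$, $\kappa\ge1$, $d\ge d_0(k,\kappa)$ and every $J\in\mathcal J_\kappa$, some invertible $(1+15/k)d^2/k$-sparse matrix $A$ has a defect $E=I-A^{-1}J$ with*
$$E^k=0,\qquad\Gamma_k(E)\le(C_0\kappa)^{2k}.$$

**Proof.** For $k\le4$, take $A=J$. For $k\ge5$, scale $J$ so that $\|J^{-1}\|=1$, and take $\Xi$ from Lemma 2. Put $G=\Xi J^{-1}$ and $M=G-I$, so that $\|M\|\le4$. We write $a\preceq b$ when $a\le C^kb$ for an absolute constant $C$.

*Step 1: a well-conditioned Krylov basis.* Consider the right singular vectors of $\mathcal K(G,P)$ with singular values below $t/2$. Each has $r$ blocks in $\mathbb R^m$. The orthogonal complement of all these blocks has dimension $m'\ge m-r\varepsilon d/k^2$. Let the columns of $Q$ be an orthonormal basis of this complement, and put $B=PQ$. Then $\sigma_{\min}(\mathcal K(G,B))\ge t/2$.

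From now on, write $\mathcal K=\mathcal K(M,B)$. By the binomial theorem, $\mathcal K(G,B)$ equals $\mathcal K$ times an invertible block Pascal matrix of norm at most $2^r$. So $\mathcal K$ is injective, and its pseudoinverse satisfies
$$\|\mathcal K^\dagger\|\le\omega:=2^k/t\preceq\kappa^r.$$
For large $d$, the space $W=\operatorname{ran}\mathcal K$ has codimension $d-rm'\le3\varepsilon d$.

*Step 2: a projection onto $W$ that changes few coordinates.* Let the columns of $Z$ be an orthonormal basis of $W^\perp$. Let $\mathcal Z$ be spanned by the columns of $(M^T)^jZ$ for $0\le j\le r$. Then $\dim\mathcal Z\le3d/k^2$. By (T3), there is a set $S$ with $|S|\le\lceil12d/k^2\rceil$ such that $\|v|_S\|\ge\|v\|/(2k)$ on $\mathcal Z$.

By duality, the orthogonal projection from $\mathbb R^S$ to $\mathcal Z$ has a right inverse of norm at most $2k$. Applying it to the columns of $Z$ gives a matrix $\tilde Z$, supported on the rows $S$, with
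$$\|\tilde Z\|\le2k,\qquad v^T\tilde Z=v^TZ\quad(v\in\mathcal Z). \tag{6}$$
In particular $Z^T\tilde Z=I$, so $I-\tilde ZZ^T$ is a projection onto $W$. Define
$$\tilde M=(I-\tilde ZZ^T)M,\qquad M_0=(I-ZZ^T)M.$$

By induction, the rows of $Z^TMM_0^i$ are combinations of the rows of $Z^TM^j$ with $1\le j\le i+1$. By (6), $v^T\tilde M=v^TM_0$ for $v\in\mathcal Z$. A second induction therefore gives $Z^TM\tilde M^i=Z^TMM_0^i$ for $i\le r$. Since $\|M_0\|\le4$, we get for $j\le r$
$$\tilde M^j=M^j-\sum_{i<j}M^{j-1-i}\tilde ZZ^TMM_0^i,\qquad\|\tilde M^j\|\le(1+2kj)4^j\preceq1. \tag{7}$$
Also, $\tilde M^jB=M^jB$ for $j<r$.

*Step 3: the nilpotent matrix.* We use a block form of Ackermann's pole placement construction. Since $\tilde M$ maps into $W$, we can write
$$\tilde M^rB=\sum_{i<r}M^iB\alpha_i,\qquad\|\alpha_i\|\preceq\omega.$$
Set
$$H_0=B,\qquad H_{j+1}=\tilde MH_j-B\alpha_{r-1-j}\quad(0\le j<r). \tag{8}$$
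Expanding the recursion and using (7) gives $H_r=0$ and $\|H_j\|\preceq\omega$. For $j<r$, the matrix $H_j$ is $M^jB$ plus terms containing lower powers of $M$. So the columns of $H_0,\dots,H_{r-1}$ form a basis of $W$.

Define $N$ by $NH_j=H_{j+1}$ on $W$, and by $N=\tilde M$ on $W^\perp$. Then $N$ maps $\mathbb R^d$ into $W$, and $N^r$ vanishes on $W$. Hence $N^k=0$.

To bound the powers of $N$, let $L$ be the last block row of $\mathcal K^\dagger$. Then $LH_j=\delta_{j,r-1}I$, and $L\tilde M^iB=0$ for $i\le r-2$. By (8), $L\tilde M^{i+1}H_j=L\tilde M^iH_{j+1}$ for $i\le r-2$. It follows that
$$L\tilde M^iH_j=\delta_{i+j,r-1}I\qquad(0\le i,j<r).$$
Thus the coordinate of $w\in W$ along $H_j$ is $L\tilde M^{r-1-j}w$, and
$$N^lw=\sum_{j<r-l}H_{j+l}\,L\,\tilde M^{r-1-j}w.$$
Together with (7) and the definition of $N$ on $W^\perp$, this gives $\|N^l\|\preceq\omega^2$ for all $l$.

*Step 4: the operator.* Put
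$$A=(I+N)J=\Xi+(N-M)J.$$
By (8), the range of $N-\tilde M$ lies in that of $B$. The range of $\tilde M-M$ lies in that of $\tilde Z$. So $A$ differs from $\Xi$ in at most $m+|S|$ rows. For large $d$, its number of nonzero entries is at most
$$\Big(\frac2{k^3}+\frac1{k-1}+\frac{13}{k^2}\Big)d^2\le\Big(1+\frac{15}k\Big)\frac{d^2}k.$$
By (4), $E^j=J^{-1}N^j(I+N)^{-j}J$, so $E^k=0$. The binomial expansion of $N^j(I+N)^{-j}$ has at most $k$ nonzero terms, with coefficients of modulus at most $2^k$. Hence $\Gamma_k(E)\preceq\kappa\omega^2\preceq\kappa^{2k}$. ∎

**Theorem 3.** *Let $k\ge1$, $\kappa\ge1$ and $d\ge d_0(k,\kappa)$. There is a rule on $\mathcal J_{2\kappa}$, with $(1+15/k)d^2/k$-sparse values, that has the following property. If $F'(x_0)\in\mathcal J_\kappa$, if (b1) and (b2) hold with $\Gamma=(2C_0\kappa)^{2k}$, and if*
$$h\le(4C_0\kappa)^{-6k},$$
*then all conclusions of Theorem 1 hold for Method (2) with this rule.*

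**Proof.** Take the rule from Lemma 3, applied with $2\kappa$. Condition (b4) follows from $64k\le64^k$. For $x\in\bar U(x_0,4\eta)$,
$$\|F'(x)-F'(x_0)\|\le4h/\bar\beta\le\sigma_{\min}(F'(x_0))/16.$$
Hence $F'(x)\in\mathcal J_{2\kappa}$, and (b3) holds. ∎

## 5. Size of the Convergence Region

We now show that an exponential restriction on $h$ is necessary. The first lemma turns growth of the inner iterates into failure of the method.

**Lemma 4.** *Let $J$ be orthogonal, let $\mathcal A$ be a rule defined at $J$, and put $E=I-\mathcal A(J)^{-1}J$. Suppose that $\Gamma=\Gamma_k(E)\ge2$. Then there are a smooth $F:\mathbb R^d\to\mathbb R^d$ and a point $x_0$ with $F'(x_0)=J$ and*
$$h\le Ck^3/\Gamma$$
*for which Method (2) is periodic and never meets a zero of $F$. Here $C$ is absolute, and $h$ is formed with a global Lipschitz constant of $F'$.*

**Proof.** Choose a unit vector $x_0$ with $\max_{j<k}\|E^jx_0\|=\Gamma$. The running maximum of these norms rises from $1$ to $\Gamma$ in fewer than $k$ steps. So for some $1\le i<k$, the point $y=E^ix_0$ satisfies
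$$\|y\|-\max_{j<i}\|E^jx_0\|\ge R:=(\Gamma-1)/k.$$
Let $\phi$ be a smooth radial function that equals one for $\|x\|\le1/4$ and zero for $\|x\|\ge1/2$, with Hessian bounded by an absolute constant. Define
$$F(x)=Jx-\phi\Big(\frac{x-y}R\Big)\,J\sum_{j=0}^iE^jx_0.$$
We may take $\bar\beta=\eta=1$ and $K=O(k\Gamma/R^2)=O(k^3/\Gamma)$.

At each of the points $x_0,Ex_0,\dots,E^ix_0$ we have $F'=J$, so the rule returns $\mathcal A(J)$. For $j<i$, one step sends $E^jx_0$ to $E^{j+1}x_0$. At $y$,
$$\mathcal A(J)^{-1}F(y)=-(I-E)\sum_{j<i}E^jx_0=y-x_0,$$
so the next step returns to $x_0$. The inner iterates repeat this cycle forever. Since $y\ne x_0$, no point of the cycle is a zero of $F$. ∎

It remains to show that sparsity forces $\Gamma_k(E)$ to be large. We first prove that a fixed operator is effective for very few orthogonal Jacobians. The change of variables below is of the kind used by Dedieu and Shub [18] and, for real matrices, in [19]; see also [20]. We write $\rho$ for the spectral radius, and put
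$$a(\theta)=\frac1{8\log(15/\theta)}\qquad(0<\theta\le1/2).$$

**Lemma 5.** *For every fixed real $d\times d$ matrix $B$ and a Haar distributed $U\in O(d)$,*
$$\mathbb P\{\rho(I-BU)<1-\theta\}\le(8d)^de^{-a(\theta)d^2}.$$

**Proof.** *Step 1: reduction to an invariant density.* It suffices to prove this bound for $\mathbb P\{\rho(I-\mathbf X)<1-\theta\}$ when the random matrix $\mathbf X$ has a density $f$ invariant under left and right orthogonal multiplication. Indeed, take $\mathbf X=U(B+\tau G)U'$, with $U,U'$ Haar and $G$ Gaussian, all independent, and let $\tau\to0$. The event is open, and $UBU'$ has the same spectrum as $BU'U$.

*Step 2: comparison of two factorizations.* Fix block sizes $n_1,\dots,n_p\in\{1,2\}$ with sum $d$. There are at most $2^d$ choices. For a strictly block lower triangular matrix $\zeta$, let $V=V(\zeta)$ be the orthogonal factor in the QR factorization of $I+\zeta$. For invertible block upper triangular $T$, with diagonal blocks $T_b$, consider
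$$\Psi_1(\zeta,T)=VT,\qquad\Psi_2(\zeta,T)=VTV^T.$$
With $\Theta=V^TdV$, we have
$$V^Td\Psi_1=\Theta T+dT,\qquad V^T(d\Psi_2)V=\Theta T-T\Theta+dT.$$
For $c>b$, the $(c,b)$ blocks of these expressions are $\Theta_{cb}T_b$ and $\Theta_{cb}T_b-T_c\Theta_{cb}$, respectively, plus terms involving lower blocks of $\Theta$ farther from the diagonal. The absolute Jacobians of $\Psi_1$ and $\Psi_2$ are therefore
$$v(\zeta)\prod_{b<c}|\det T_b|^{n_c}\qquad\text{and}\qquad v(\zeta)\prod_{b<c}\ \prod_{z\in\operatorname{sp}T_b,\ z'\in\operatorname{sp}T_c}|z-z'|.$$
The common factor $v(\zeta)$ is the absolute determinant of the map from $d\zeta$ to the strictly block lower part of $\Theta$. List the eigenvalues $z_1,\dots,z_d$ block by block. The ratio of the second Jacobian to the first is
$$\Delta(T)={\prod_{i<j}}'\,|1-z_j/z_i|,$$
where the prime omits pairs from the same block.

The map $\Psi_1$ is injective, by uniqueness of the block LU factorization. So the integral of $f(T)$ against the first Jacobian is at most one.

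Every real matrix has a real Schur form with eigenvalues in order of nonincreasing modulus. For almost every matrix, the corresponding invariant flag is the one given by some $V(\zeta)$. To see this, note that a matrix with simple spectrum has finitely many invariant flags. After a random orthogonal conjugation, each of them almost surely has a basis with nonzero leading minors. Fubini's theorem gives the claim.

Since $f(VTV^T)=f(T)$, the area formula for $\Psi_2$ now yields
$$\mathbb P\{\rho(I-\mathbf X)<1-\theta\}\le2^d\sup\Delta(T). \tag{9}$$
The supremum is over all block sizes and all $T$ with $|z_1|\ge\dots\ge|z_d|$ and $|1-z_j|<1-\theta$ for every $j$.

*Step 3: the bound on $\Delta$.* Write $z_j=2e^{-t_j+\mathrm i\varphi_j}$, where $0\le t_j\le\Lambda:=\log(2/\theta)$ and $|\varphi_j|<\pi/2$. Put
$$w_{ij}=e^{-|t_i-t_j|+\mathrm i(\varphi_j-\varphi_i)},\qquad S_l=\sum_{i,j}w_{ij}^l,\qquad p_l=\sum_je^{\mathrm il\varphi_j},\qquad u=e^{-1/d}.$$
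For $i<j$ we have $w_{ij}=z_j/z_i$. For $|w|\le1$, we have $|1-w|\le|1-uw|/u$ and $|1-uw|\ge1/(2d)$. Restore the at most $d/2$ omitted pairs and the $d$ diagonal terms, and expand $\log|1-uw_{ij}|$ in a power series. This gives
$$\log\Delta\le\frac d2+d\log(2d)-\frac12\sum_{l\ge1}\frac{u^l}lS_l. \tag{10}$$

The kernel $e^{-l|t-t'|}$ is positive definite. On $[0,\Lambda]$, the measure $\frac12(\delta_0+\delta_\Lambda+l\,dt)$ has constant potential one for this kernel, and its mass is $1+l\Lambda/2$. The Cauchy–Schwarz inequality for the kernel gives
$$S_l\ge\frac{|p_l|^2}{1+l\Lambda/2}\ge\frac{2|p_l|^2}{l(\Lambda+2)}.$$
For $|\varphi|\le\pi/2$ we have $2\cos\varphi-\cos2\varphi\ge1$. Hence $2|p_1|+|p_2|\ge d$, and so $|p_1|^2+|p_2|^2/4\ge d^2/8$. Keeping only $l=1,2$ in (10), and using $u^2\ge1-2/d$, we obtain
$$\log\Delta\le\frac{5d}8+d\log(2d)-\frac{d^2}{8(\Lambda+2)}.$$
The lemma follows from (9), since $4e^{5/8}<8$ and $\Lambda+2\le\log(15/\theta)$. ∎

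**Theorem 4.** *For each $\lambda\ge1$ there are $c>0$ and $k_0$ with the following property. For $k\ge k_0$ and $d\ge d_0(k,\lambda)$, there is an orthogonal $J$ such that, for every invertible $\lambda d^2/k$-sparse $A$, the defect $E=I-A^{-1}J$ satisfies:*

*(i) if $E^k=0$, then $\Gamma_k(E)\ge e^{2ck}$;*

*(ii) if $\|E^k\|\le1/2$, then $\Gamma_k(E)\ge e^{2ck/\log k}$.*

*The Haar measure of such $J$ tends to one as $d\to\infty$. For any rule with $\mathcal A(J)=A$, Method (2) fails to converge to a solution on some smooth problem with $F'(x_0)=J$. This problem has $h\le e^{-ck}$ in case (i), and $h\le e^{-ck/\log k}$ in case (ii).*

**Proof.** Assume $k\ge\max\{2,\lambda\}$. Fix $\theta\in(0,1/2]$, and put
$$a=a(\theta),\qquad s=\lfloor\lambda d^2/k\rfloor,\qquad\Omega=e^{ak/(8\lambda)}.$$
Call an orthogonal $J$ *exceptional* if some invertible $s$-sparse $A$ satisfies
$$\|A^{-1}\|\le\Omega,\qquad\|(z-E)^{-1}\|\le\Omega\quad\text{for all complex }z\text{ with }|z|\ge1-\theta. \tag{11}$$
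Taking $z=1$ shows that $\|A\|\le\Omega$ as well.

There are at most $(ek)^{\lambda d^2/k}$ patterns of $s$ entries. The matrices supported on one pattern form an $s$-dimensional normed space under the operator norm. By comparison of volumes, its ball of radius $\Omega$ has a $1/(4\Omega^3)$-net with at most $(9\Omega^4)^s$ points.

If $A$ satisfies (11) and $A'$ is the nearest net point, then $A'$ is invertible and
$$\|A'^{-1}-A^{-1}\|\le1/(2\Omega).$$
By (11) and the Banach lemma, $\rho(I-A'^{-1}J)<1-\theta$. By Lemma 5 and a union bound, the exceptional set has measure at most
$$\exp\Big(\frac{\lambda d^2}k\log(25k\Omega^4)+d\log(8d)-ad^2\Big).$$
The factor $\Omega^4$ contributes $ad^2/2$ to the exponent. So this bound tends to zero as $d\to\infty$, provided that
$$\frac\lambda k\log(25k)\le\frac a4. \tag{12}$$
We use two values of $\theta$, and take $J$ exceptional for neither. Write $\Gamma=\Gamma_k(E)$, and note that $\|A^{-1}\|=\|I-E\|\le2\Gamma$.

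For (i), choose $\theta$, depending only on $\lambda$, so that $2\theta\le a(\theta)/(16\lambda)$. This is possible because $\theta\log(15/\theta)\to0$ as $\theta\to0$. Then (12) holds for large $k$. If $E^k=0$ and $|z|\ge1-\theta$, then
$$\|(z-E)^{-1}\|\le\sum_{j<k}\frac{\|E^j\|}{|z|^{j+1}}\le k\Gamma e^{2\theta k}.$$
Since (11) fails, $k\Gamma e^{2\theta k}>\Omega$. Hence $\Gamma>k^{-1}e^{ak/(16\lambda)}$.

For (ii), take $\theta=1/(4k)$, so that $a=1/(8\log(60k))$. Again (12) holds for large $k$. Since $(1-\theta)^k\ge3/4$, grouping the Neumann series in runs of $k$ terms gives
$$\|(z-E)^{-1}\|\le\tfrac43k\Gamma\sum_{l\ge0}(2/3)^l=4k\Gamma\qquad(|z|\ge1-\theta).$$
Hence $4k\Gamma>\Omega=\exp\big(k/(64\lambda\log(60k))\big)$.

Assertions (i) and (ii) follow for small $c$ and large $k_0$. The last assertion follows from Lemma 4, after increasing $k_0$. ∎

To combine the two sides, fix $\kappa\ge1$ and $\lambda>1$. Call $\bar h>0$ *admissible* if there are a rule on $\mathcal J_{2\kappa}$ with $\lambda d^2/k$-sparse values, and a constant $q$, with the following property. Let $F:\mathbb R^d\to\mathbb R^d$ have a $K$-Lipschitz derivative and satisfy (b1), with $F'(x_0)\in\mathcal J_\kappa$ and $h\le\bar h$. Then Method (2) is well defined and converges to a solution $x^*$, and
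$$\|x_{n+1}-x^*\|\le q\bar\beta K\|x_n-x^*\|^2\qquad(n\ge0).$$
Let $h^*(d,k)$ be the supremum of the admissible values.

**Corollary 1.** *There are $c_1,c_2>0$, depending only on $\kappa$ and $\lambda$, such that*
$$e^{-c_2k}\le h^*(d,k)\le e^{-c_1k}\qquad\text{for }k\ge k_0(\lambda)\text{ and }d\ge d_0(k,\kappa,\lambda).$$

**Proof.** The lower bound is Theorem 3, once $1+15/k\le\lambda$. For the upper bound, apply the quadratic estimate to $F(x)=Jx$, with $J$ from Theorem 4. Here $K=0$, so $E^kx_0=x_1=0$ for every $x_0$. Thus $E^k=0$, and Theorem 4(i) applies. ∎

**Remark 1.** The inequality $\beta\mu<1$ used in [1] gives $\Gamma_k(E(x_0))=1$. Consider the Jacobians of Theorem 4, with the Euclidean norm. There, this inequality excludes every $\lambda d^2/k$-sparse operator with $\|E^k\|\le1/2$, and in particular the operators of Theorem 3 when $1+15/k\le\lambda$.

**Remark 2.** The lower bounds need some restriction on how $A$ is chosen, such as continuity in Theorem 2 or dependence on the Jacobian in Theorem 4. Otherwise one could use the unknown solution. Wherever it is defined and invertible, the diagonal matrix with entries $F_i(x)/(x_i-x_i^*)$ reaches $x^*$ in one step.

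## 6. Conclusions

We have found how far the operator in Method (2) can be thinned when it is not required to approximate $F'$ in norm.

1. For almost every Jacobian and $1\le k\le d$, the least number of nonzero entries of a continuous operator giving order two lies between $d^2/k$ and $d^2/k+2d$.
2. For bounded condition number and sufficiently large dimension, $(1+15/k)d^2/k$ entries suffice for every Jacobian, under a semi-local criterion that does not involve the dimension.
3. In the setting of Corollary 1, that criterion is optimal up to the constant in its exponent.

These results concern existence and limits. Our construction uses $F'(x)^{-1}$, so we claim no saving in the cost of forming the operator. We have not estimated $d_0$, and we have not determined the best constant in the exponent.
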